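\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Entropy estimation for the Metropolis--Hastings algorithm
via the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
MCMC strategies can be compared by estimating, from independent parallel chains,
the entropy of their marginal densities. Chauveau and Vandekerkhove proved that
a thresholded kernel estimate of this entropy is strongly consistent for the
Metropolis--Hastings algorithm. We give a short self-contained proof. An
elementary inequality places the estimate between two ordinary sample means, up
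to an error controlled by Bernstein's inequality. No tail condition, rate of
ergodicity or earlier theorem on density or entropy estimation is used. We also
make explicit a boundary condition which is void on $\bR^s$, and without which
the statement is false on an arbitrary state space.}

\section{Introduction}
\label{sec:int}

The Metropolis--Hastings (MH) algorithm (Hastings~\cite{Has}) samples
approximately from a target density $f$ on a Borel set $\Omega\subseteq\bR^s$.
From the current state $x$ it draws a candidate $y$ from a proposal density
$q(\cdot|x)$, and accepts it with probability
$$
\alpha(x,y)=1\wedge\frac{f(y)\,q(x|y)}{f(x)\,q(y|x)} .
$$
If the candidate is rejected, the chain stays at $x$. The case $q(y|x)=q(y)$ is
the {\it independence sampler}. Throughout, $f$ and $q$ are positive on
$\Omega$, and $p^n$ is the density of the chain after $n$ steps, extended by
zero outside $\Omega$.

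Chauveau and Vandekerkhove~\cite{CV06} proposed to rank competing samplers by
the divergence
$$
\CK(p^n,f)=\CH(p^n)-\int p^n\log f,
\qquad\mbox{where}\quad \CH(p)=\int p\log p .
$$
Running $N$ independent chains gives an i.i.d.\ sample from $p^n$, so that the
only delicate term is $\CH(p^n)$. Their main result \cite[Theorem~1]{CV06}
states that the estimate $\CH_N(p^n)$ of Gy\"orfi and van der Meulen~\cite{GM}
converges almost surely to $\CH(p^n)$ for each $n$. It has one set of hypotheses
for the independence sampler and another for the general MH algorithm. See also
their journal article~\cite{CV13}; the numbering we quote is that
of~\cite{CV06}.

The proof in~\cite{CV06} verifies the assumptions of the consistency theorem
of~\cite{GM}. For smoothness, it establishes the Lipschitz condition of Ivanov
and Rozhkova~\cite{IR}. For the tails, it bounds $p^n$ by a multiple of $f$,
using the geometric convergence result of Holden~\cite{Hol} in the independence
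case. The statistical part of the argument lies inside the quoted theorem. (Our
description of \cite{GM} and \cite{IR} relies on~\cite{CV06}.)

In this paper we prove the whole statement directly, from Bernstein's inequality
and the strong law of large numbers. Two observations make this short. First,
$\CH_N(p)$ lies between the sample mean of $\log p$ and the sample mean of
$\log p$ thresholded at a {\it fixed} level, up to a multiple of the average
error of the density estimate at the sample points. The tails therefore play no
role. Second, since only an average error matters, the Lipschitz constant of
$p^n$ may depend on the point, provided that it is integrable. This weaker
property passes easily from $p^n$ to $p^{n+1}$.

Section~\ref{sec:smooth} establishes this property of the successive densities.
Section~\ref{sec:est} defines the estimate and proves the theorem. The Appendix,
which the proof does not use, discusses state spaces with a boundary.

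\section{Smoothness of the successive densities}
\label{sec:smooth}

As in~\cite{CV06}, we separate accepted from rejected moves and write
\begin{equation}
\label{eq:rec}
p^{n+1}=J_n+p^n\,(1-J)\quad\mbox{on }\Omega,
\end{equation}
where
$$
J_n(y)=\int_\Omega p^n(x)\,q(y|x)\,\alpha(x,y)\,dx,\qquad
J(y)=\int_\Omega q(x|y)\,\alpha(y,x)\,dx\in[0,1].
$$
Given a measurable weight $V:\Omega\to[1,\infty)$, call a function $g$ on
$\Omega$ {\it $V$-regular} if it is bounded and, for some constant $L$,
$$
|g(y)-g(z)|\le L\,V(y)\,\|y-z\|\qquad\mbox{for all }y,z\in\Omega .
$$
Bounded Lipschitz functions are $V$-regular, and so are sums and products of
$V$-regular functions. By~(\ref{eq:rec}) and induction, {\it every $p^n$ is
$V$-regular as soon as $p^0$, $J$ and all the $J_n$ are.}

\subsection{The independence sampler}

\noindent{\bf Assumption A:} {\it $q(y|x)=q(y)$; the densities $p^0$ and $q$ are
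bounded and Lipschitz on $\Omega$; the ratio $w=f/q$ is $c$-Lipschitz on
$\Omega$; and $\int_\Omega p^0/w<\infty$.}

\begin{lemma}
\label{lem:is}
Under Assumption A, put $V=1+1/w$. For all $n\ge0$, the density $p^n$ is
$V$-regular and $\int_\Omega p^nV<\infty$.
\end{lemma}

\begin{proof}
If $0<u\le v$, then $1\wedge u\ge(u/v)(1\wedge v)$, so that
$0\le(1\wedge v)-(1\wedge u)\le1-u/v$. This bound depends only on the ratio of
$u$ and $v$. Since $\alpha(x,y)=1\wedge(w(y)/w(x))$, it shows that
$|\alpha(x,y)-\alpha(x,z)|$ and $|\alpha(y,x)-\alpha(z,x)|$ are both at most
$$
1-\frac{w(y)\wedge w(z)}{w(y)\vee w(z)}\le\frac{c\,\|y-z\|}{w(y)},
$$
uniformly in $x$. Integrating against $p^n(x)\,dx$ and $q(x)\,dx$ respectively,
we see that $J_n/q$ and $J$, which take values in $[0,1]$, are $V$-regular.
Hence so are $J_n$ and $p^n$.

Finally, $\alpha(x,y)/w(y)\le1/w(x)$ gives $\int J_n/w\le\int p^n/w$. Thus
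$\int p^{n+1}/w\le2\int p^n/w$, and all these integrals are finite.
\end{proof}

The last step is taken from the proof of \cite[Lemma~2]{CV06}. The weight $V$
lets us treat both arguments of $\alpha$ at once. This removes the separate
study of $J$ in \cite[Lemma~3]{CV06}, together with its hypotheses.

\subsection{The general case}

\noindent{\bf Assumption B:} {\it $p^0$ is bounded and Lipschitz on $\Omega$;
$q(\cdot|\cdot)$ is bounded; $J$ is Lipschitz on $\Omega$; and
$q(\cdot|x)\alpha(x,\cdot)$ is $c_1(x)$-Lipschitz on $\Omega$, with
$\int_\Omega p^nc_1<\infty$ for all $n$.}

\begin{lemma}
\label{lem:gen}
Under Assumption B, the conclusion of Lemma~\ref{lem:is} holds with $V=1$.
\end{lemma}

\begin{proof}
The function $J_n$ is bounded by $\sup q$ and is $(\int p^nc_1)$-Lipschitz. The
functions $p^0$ and $J$ are bounded and Lipschitz as well.
\end{proof}

\section{Entropy estimation}
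\label{sec:est}

Estimates of entropy are surveyed by Beirlant {\it et al.}~\cite{BDGM}.
Averaging the logarithm of a kernel estimate over the sample goes back to Ahmad
and Lin~\cite{AL}. The arguments closest to ours are those of Bouzebda and
Elhattab~\cite{BE} and Fortune and Sang~\cite{FS}, who treat other thresholded
estimates. They already bound the error in the logarithm by the error in the
density divided by the threshold, and \cite{BE} also compares with the sample
mean of $\log p$. Both rely on uniform convergence theorems for kernel
estimates, which require some regularity of the kernel. Here the kernel is only
bounded and compactly supported, and no such theorem is needed.

Let $X_1,X_2,\ldots$ be i.i.d.\ with density $p$ on $\bR^s$, and put
$Y_i=X_{2i}$ and $Z_j=X_{2j-1}$. Let $K$ be a bounded probability density that
vanishes outside the ball of radius $r$ about the origin. Fix $0<\gamma<1/s$,
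and for $N\ge3$ set
$$
h_N=N^{-\gamma},\qquad a_N=\frac1{\log N},\qquad
m=\lfloor N/2\rfloor,\qquad k=\lfloor(N+1)/2\rfloor .
$$
For $0<a<1$, define the thresholded logarithm by $\ell_a(u)=\log u$ if $u\ge a$,
and $\ell_a(u)=0$ if $0\le u<a$. The estimate of~\cite{GM}, normalized as
in~\cite{CV06}, is
$$
\CH_N(p)=\frac1m\sum_{i=1}^m\ell_{a_N}\bigl(\hat p_N(Y_i)\bigr),
\qquad
\hat p_N(y)=\frac{\theta_N}{k\,h_N^s}\sum_{j=1}^k
K\Bigl(\frac{y-Z_j}{h_N}\Bigr),
$$
where $\theta_N=2k/(N+1)$. We only use that $1-1/N\le\theta_N\le1$.

The next lemma deals at once with the jump of $\ell_a$ and with the singularity
of the logarithm at zero.

\begin{lemma}
\label{lem:log}
Let $0<b<1$ and $0<a\le b^2$. For all $u\ge0$ and $v>0$,
$$
\log v-\frac{|u-v|}{a}\;\le\;\ell_a(u)\;\le\;\ell_b(v)+\frac{|u-v|}{a}.
$$
\end{lemma}

\begin{proof}
The function $u\mapsto\log(u\vee a)$ is $(1/a)$-Lipschitz and lies between
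$\log$ and $\ell_a$. This gives the lower bound, and also the upper bound when
$u\ge a$ and $v\ge b$. If $v<b$, then $\ell_b(v)=0$ and
$\ell_a(u)\le(u-1)^+\le|u-v|$. If $u<a$ and $v\ge b$, then $\ell_a(u)=0$ and
$|u-v|/a\ge b/a-1\ge1/b-1\ge-\log b\ge-\ell_b(v)$.
\end{proof}

We measure the smoothness of $p$ by the averaged modulus of continuity
$$
\omega_p(\delta)=\sup_{\|t\|\le\delta}\int_{\bR^s}|p(y-t)-p(y)|\,p(y)\,dy .
$$
When $p$ is bounded, $\CH(p)$ is well defined in $[-\infty,\infty)$.

\begin{proposition}
\label{prop:est}
If $p$ is bounded and $\omega_p(\delta)=o(1/\log(1/\delta))$ as $\delta\to0$,
then $\CH_N(p)\to\CH(p)$ almost surely.
\end{proposition}

\begin{proof}
Let $M\ge1$ be a bound for $p$. Bernstein's inequality (see, e.g.,
\cite[Chapter~2]{BLM}) states that the average $\bar\xi$ of $\nu$ i.i.d.\
variables with values in $[0,B]$, mean $\mu$ and variance $\sigma^2$ satisfies
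$\bP(|\bar\xi-\mu|>t)\le2\exp(-\nu t^2/(2\sigma^2+2Bt/3))$ for $t>0$. If
$\mu\le M$, then $\sigma^2\le BM$, and the choice $t=a_N^2\le M$ gives
\begin{equation}
\label{eq:bern}
\bP\bigl(|\bar\xi-\mu|>a_N^2\bigr)
\le2\exp\Bigl(-\frac{\nu}{3BM(\log N)^4}\Bigr).
\end{equation}

We first show that
\begin{equation}
\label{eq:err}
e_N:=\frac1m\sum_{i=1}^m|\hat p_N(Y_i)-p(Y_i)|=o(a_N)\quad\mbox{a.s.}
\end{equation}
For fixed $y$, $\hat p_N(y)$ is an average of $k\ge N/2$ i.i.d.\ variables with
values in $[0,\|K\|_\infty N^{\gamma s}]$ and mean
$$
\bar p_N(y)=\theta_N\int K(t)\,p(y-h_Nt)\,dt\le M .
$$
Each $Y_i$ is independent of the $Z_j$, so we may apply~(\ref{eq:bern})
conditionally on $Y_i$ and then sum over $i$. Thus
\begin{equation}
\label{eq:max}
\max_{i\le m}|\hat p_N(Y_i)-\bar p_N(Y_i)|\le a_N^2
\end{equation}
fails with probability at most $N\exp(-c_0N^{1-\gamma s}/(\log N)^4)$, for a
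constant $c_0>0$. Next, the variables $|\bar p_N(Y_i)-p(Y_i)|$ are i.i.d.\ with
values in $[0,M]$, and by Fubini's theorem their mean is at most
$\omega_p(rh_N)+M/N$. By~(\ref{eq:bern}), their average exceeds their mean by
more than $a_N^2$ with probability at most $2\exp(-m/(3M^2(\log N)^4))$. Both
probabilities are summable in $N$. By the Borel--Cantelli lemma, almost surely
for all large $N$,
$$
e_N\le2a_N^2+\omega_p(rh_N)+M/N .
$$
Since $\log(1/(rh_N))\sim\gamma\log N$, this proves~(\ref{eq:err}).

Now fix $b\in(0,1)$. As soon as $a_N\le b^2$, Lemma~\ref{lem:log} with
$u=\hat p_N(Y_i)$ and $v=p(Y_i)$, which is a.s.\ positive, gives
$$
\frac1m\sum_{i=1}^m\log p(Y_i)-\frac{e_N}{a_N}
\;\le\;\CH_N(p)\;\le\;
\frac1m\sum_{i=1}^m\ell_b\bigl(p(Y_i)\bigr)+\frac{e_N}{a_N}.
$$
By~(\ref{eq:err}) and the strong law of large numbers, almost surely
$$
\CH(p)\le\liminf_{N}\CH_N(p)\le\limsup_{N}\CH_N(p)\le\int_{\{p\ge b\}}p\log p ,
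$$
the first inequality being trivial if $\CH(p)=-\infty$. As $b\downarrow0$ along
a sequence, the last integral decreases to $\CH(p)$ by monotone convergence.
\end{proof}

We return to the MH algorithm. Let $\Omega_\delta$ be the set of points of
$\Omega$ at distance at most $\delta$ from $\bR^s\setminus\Omega$. It is empty
when $\Omega=\bR^s$.

\begin{theorem}
\label{th:main}
Let $K$, $h_N$ and $a_N$ be as above, let Assumption A or Assumption B hold, and
let $n\ge0$. If $\Omega\neq\bR^s$, suppose also that
\begin{equation}
\label{eq:bdry}
\int_{\Omega_\delta}p^n(y)^2\,dy=o\bigl(1/\log(1/\delta)\bigr)
\quad\mbox{as }\delta\to0 .
\end{equation}
Then $\CH_N(p^n)\to\CH(p^n)$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:is} or Lemma~\ref{lem:gen}, $p^n$ is $V$-regular, hence
bounded, and $\int_\Omega p^nV<\infty$. Let $y\in\Omega$ and $\|t\|\le\delta$.
If $y-t\in\Omega$, then $|p^n(y-t)-p^n(y)|\le LV(y)\delta$. Otherwise
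$y\in\Omega_\delta$, and this difference equals $p^n(y)$. Hence
$$
\omega_{p^n}(\delta)\le L\delta\int_\Omega p^nV+\int_{\Omega_\delta}p^n(y)^2\,dy ,
$$
and Proposition~\ref{prop:est} applies.
\end{proof}

\paragraph{Comparison with the original statement.}
Assumption A is part of the hypotheses of \cite[Proposition~2]{CV06}, and
Assumption B is part of those of \cite[Proposition~3]{CV06}. They therefore hold
in cases (i) and (ii) of \cite[Theorem~1]{CV06}, respectively. The kernel, the
bandwidth, the threshold and the mode of convergence are the same. We have not
used the conditions on $\CH(f)$ and on the tails of $f$, the minorization of $q$
by a multiple of $f$, the symmetry of $q$, or any bound on $p^0/f$. The limit
$-\infty$ is allowed. It does not occur if $p^0\le Af$ for a constant $A$ and
$\int f|\log f|<\infty$: then $p^n\le Af$ by invariance of $f$, and
$\CH(p^n)\ge\int p^n\log f>-\infty$.

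The boundary of $\Omega$ is not discussed in~\cite{CV06}, where a Lipschitz
bound obtained on $\Omega$ is used as a smoothness condition for a density on
$\bR^s$. Whenever $p^n$ is indeed $L$-Lipschitz on $\bR^s$,
condition~(\ref{eq:bdry}) is automatic, because $p^n\le L\delta$ on
$\Omega_\delta$. The Appendix shows that it is also automatic on the usual
parameter spaces, even if $p^n$ jumps at the boundary. It also shows that the
statement of~\cite{CV06} is false if it is read with an arbitrary $\Omega$ and
no condition of this kind.

\section{Conclusion}

The consistency of the entropy criterion comes down to three facts: the MH
recursion preserves a weighted Lipschitz condition; the mean error of the kernel
estimate at the sample points is negligible compared with the threshold; and
Lemma~\ref{lem:log} then places $\CH_N$ between two sample means. The long-run
behavior of the chain plays no part.

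For the independence sampler, the remaining hypotheses can be read off from
$p^0$, $q$ and $f$. For example, they hold on $\bR^s$ for a Gaussian target, any
Student proposal and any compactly supported Lipschitz initial density, since
$q$ and $f/q$ then have bounded gradients.

\section{Appendix}

\subsection{The usual state spaces}

Let $B(y,\rho)$ denote the open ball. Suppose that there are constants
$c_2,c_3>0$ such that, for all $y\in\Omega$ and $\rho,\delta\in(0,1]$,
$$
\vol\bigl(\Omega\cap B(y,\rho)\bigr)\ge c_2\,\rho^s,
\qquad
\vol\bigl(\Omega_\delta\cap B(y,1)\bigr)\le c_3\,\delta .
$$
Among sets with nonempty interior, this covers products of intervals (bounded or
not), convex cones, bounded convex sets and bounded Lipschitz domains. We check
that~(\ref{eq:bdry}) then follows from Assumption A or B.

Write $p=p^n$. Let $M$ be a bound for $p$, and $L\ge1$ its constant of
$V$-regularity. For $0<\eta<1$, let
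$G=\{y\in\Omega:\ p(y)>\eta,\ V(y)\le1/\eta\}$. By Markov's inequality,
$$
\int_{\Omega\setminus G}p(y)^2\,dy\le\eta+M\eta\int_\Omega pV=O(\eta).
$$
If $y\in G$, then $p\ge\eta/2$ on $\Omega\cap B(y,\rho)$, where
$\rho=\eta^2/(2L)<1/2$. This ball therefore has $p$-mass at least
$c_2\eta\rho^s/2$. It follows that a subset of $G$ with mutual distances at
least $1$ has $O(\eta^{-2s-1})$ points. The unit balls centered at a maximal
such subset cover $G$, so $\vol(G\cap\Omega_\delta)=O(\delta\eta^{-2s-1})$.
Taking $\eta=\delta^{1/(2s+2)}$ gives
$\int_{\Omega_\delta}p(y)^2\,dy=O(\delta^{1/(2s+2)})$, which
implies~(\ref{eq:bdry}).

\subsection{A state space on which consistency fails}

Our example is a uniform density on a union of intervals. Devroye and
Gy\"orfi~\cite{DG} use a density of this type, with a different mechanism, as a
counterexample for the nearest neighbor estimate.

Let $s=1$, $K=\I_{[1,2]}$ and $0<\gamma<1$. Choose increasing odd integers
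$N_j$, $j\ge3$, with $\log\log N_j\ge4^j$ and $h_{N_j}\le2^{-j-1}$. Note that
$\theta_{N_j}=1$. For a given $j$, write $h=h_{N_j}$ and $a=a_{N_j}$, and
consider the cell $(0,3h)$ with its subset
$$
(0,2ah)\cup(h,h+2ah)\cup(2h,3h).
$$
Take $\lfloor2^{-j}/h\rfloor$ translates of this cell for each $j\ge3$, and lay
all of them side by side. Their total length is at most $3/4$. Let $\Omega$ be
the union of the translated subsets and of one more open interval, disjoint from
the cells, chosen so that $\vol(\Omega)=1$. This is a bounded open set.

Take $f=p^0=q(\cdot|x)=1$ on $\Omega$. All the hypotheses of case (ii) of
\cite[Theorem~1]{CV06} hold on $\Omega$. For every $n$ we have $p^n=\I_\Omega$
and $\CH(p^n)=0$.

Let $F_j$ be the union of the translates of $(2h,3h)$ at level $j$, so that
$\vol(F_j)\ge2^{-j-1}$. For $y\in F_j$,
$$
\bar p_{N_j}(y)=h^{-1}\vol\bigl(\Omega\cap[y-2h,y-h]\bigr)=2a .
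$$
The proof of~(\ref{eq:max}) used only the boundedness of $p$. So, almost surely
for large $j$, we have $\hat p_{N_j}(Y_i)\le2$ for all $i\le m$, and
$a\le\hat p_{N_j}(Y_i)\le3a$ whenever $Y_i\in F_j$. By~(\ref{eq:bern}) and the
Borel--Cantelli lemma, the proportion of these $Y_i$ that fall in $F_j$ is
eventually at least $2^{-j-1}-a^2\ge2^{-j-2}$. Since $\log a\le-4^j$, almost
surely
$$
\CH_{N_j}(p^n)\le\log2+2^{-j-2}\,(\log3-4^j)\longrightarrow-\infty .
$$

\end{document}
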